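\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\dgm}{\mathsf{dgm}}
\newcommand{\rmgm}{\mathsf{rmgm}}
\newcommand{\sig}{\sigma_{\varepsilon,\delta}}
\newcommand{\dmax}{d_{\max}}

\title{A Short Utility Proof for Differentially Private\\
Multi-Party Data Release}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parties that hold different attributes of the same individuals can publish a private dataset by mixing their rows with a shared random sign matrix and adding Gaussian noise.
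\citet{wu2022} proved a tail bound for least squares on such a release, using the Johnson--Lindenstrauss lemma and six separate error estimates.
In this paper we obtain their theorem from one elementary scalar inequality, applied once to the released rows and once to the private rows.
The proof quotes no concentration result and needs no cross-term estimate, truncation or union bound.
It gives explicit constants, removes one of the three terms in the original exponent, and replaces the logarithmic term by $1$.
The same lemmas give the guarantee for the de-biased Gaussian mechanism.
\end{abstract}

\section{Introduction}

Records about one person are often split among institutions that are not allowed to pool them.
\emph{Differential privacy} (DP; \citealp{dwork2014}) lets each institution publish a randomized version of its own columns.
The question is then whether a model fitted to the published columns is close to the one that the true data would support.

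\citet{wu2022} answer this question for linear regression with two algorithms.
In DGM-OLS the parties add Gaussian noise to every entry, and the learner subtracts the resulting bias.
In RMGM-OLS, their main proposal, the parties first compress the $n$ rows to $k$ rows with a shared sign matrix, and the learner runs ordinary least squares on the noisy result.
Their main theorem bounds the probability that the RMGM-OLS weights are far from the population optimum.
Its proof expands the normal equations into signal, noise and mixed terms, treats each kind by a different method, and combines the failure probabilities.

The expansion can be avoided.
Once the private data are fixed, the released rows are independent and identically distributed.
Each coordinate is a signed sum plus a Gaussian, so its even moments are at most those of a Gaussian.
The matrix that the learner uses is therefore an ordinary sample second moment matrix, and a geometric series bounds the moment generating function of its entries.
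The private rows satisfy the same moment condition, so the same bound covers the sampling error.

In summary, we give a short, self-contained proof of the main theorem of \citet{wu2022}.
Theorem~\ref{thm:rmgm} is a slightly stronger statement, and Corollary~\ref{cor:orig} recovers the original one.
Their guarantee for DGM-OLS follows in a few more lines (Theorem~\ref{thm:dgm}).
The individual tools are classical and are credited in Section~\ref{sec:related}; our contribution is the shorter route to the theorem.

\section{Preliminary}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm.
A \emph{random sign} is uniform on $\{-1,1\}$.
Recall that the $2p$-th moment of $\calN(0,v)$ is $(2p-1)!!\,v^p$, where $(2p-1)!!=1\cdot3\cdots(2p-1)$.

\begin{definition}[Gaussian domination]
A real random variable $U$ is \emph{$v$-dominated} if $\bbE U^{2p}\le(2p-1)!!\,v^p$ for all integers $p\ge1$.
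A random vector is $v$-dominated if each of its coordinates is.
\end{definition}

The coordinates need not be centered or independent.
For example, every random vector with coordinates in $[-1,1]$ is $1$-dominated.

\emph{Moment comparison} \citep{khintchine1923,achlioptas2003} supplies the other example that we need.

\begin{lemma}[Signs plus noise]
\label{lem:signs}
Let $s_1,\dots,s_n$ be random signs and $g\sim\calN(0,1)$, all independent.
If $\sum_i\alpha_i^2\le1$ and $\rho\ge0$, then $\sum_i\alpha_is_i+\sqrt\rho\,g$ is $(1+\rho)$-dominated.
\end{lemma}

\emph{Bernstein's power series argument} turns domination into a bound on exponential moments.

\begin{lemma}[Sample second moments]
\label{lem:mgf}
Let $\bz_1,\dots,\bz_N$ be i.i.d.\ $v$-dominated vectors and $M=\frac1N\sum_l\bz_l\bz_l^\top$.
For every entry $(a,b)$,
\[
\bbE\exp\bigl(t(M-\bbE M)_{ab}\bigr)\le\exp\left(\frac{4v^2t^2}{N}\right)
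\qquad\text{whenever }|t|\le\frac{N}{4v}.
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lemmas}.

\section{Notation and Problem Setup}
\label{sec:setup}

\paragraph{Notations.}
The setting is that of \citet{wu2022}.
The private matrix $D\in\bbR^{n\times(d+1)}$ has one row $(\bx^\top,y)$ per individual, with $d\ge1$ features and one label.
Its columns are divided among the parties, and $\dmax$ is the largest number of columns held by one party.

\begin{assumption}
The rows of $D$ are independent draws from a distribution $\calP$.
\end{assumption}

\begin{assumption}
\label{ass:bound}
Every entry of $D$ lies in $[-1,1]$.
\end{assumption}

\begin{assumption}
The smallest eigenvalue $\lambda$ of $H:=\bbE_\calP[\bx\bx^\top]$ is positive.
\end{assumption}

These assumptions hold throughout. Assumption~\ref{ass:bound} gives $\lambda\le1$.

\paragraph{Privacy constraint.}
For privacy parameters $\varepsilon,\delta\in(0,1]$, both algorithms add noise of variance
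\[
\tau^2:=4\dmax\sig^2,\qquad\text{where}\quad
\sig:=\frac{\sqrt{2\log(1.25/\delta)}}{\varepsilon}.
\]
This is the calibration of the Gaussian mechanism used by \citet{wu2022}.
We need only that $\tau^2\ge8\log1.25>1$.

\paragraph{Utility target.}
The population least squares solution is $\bw^*=H^{-1}C$, where $C:=\bbE_\calP[\bx y]$.
For a symmetric $(d+1)\times(d+1)$ matrix $G$, write its first $d$ rows as $[H_G,C_G]$ with $H_G$ square, and put
\[
\bw(G):=H_G^{-1}C_G.
\]
Then $\bw^*=\bw(\Sigma)$, where $\Sigma:=\bbE[\frac1nD^\top D]$.
We wish to bound $\bbP[\|\bw(G)-\bw^*\|>\beta]$ for a matrix $G$ computed from the release.
A singular $H_G$ counts as part of this failure event.
The bounds are stated in terms of
\begin{equation}
\label{eq:eta}
L:=\sqrt{1+\|\bw^*\|^2},\qquad
\eta:=\frac{\lambda\beta}{\beta+L}\in(0,\lambda).
\end{equation}
Lemma~\ref{lem:reduction} will show that an error of $\eta$ in $G$ causes an error of at most $\beta$ in $\bw(G)$.

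\section{Methodology}
\label{sec:method}

We treat both algorithms in the same way: find the i.i.d.\ rows, check that they are dominated, and apply Lemma~\ref{lem:mgf}.
DGM-OLS needs one application and RMGM-OLS needs two.
The proofs are in Appendix~\ref{app:main}, and neither theorem depends on the other.

\subsection{De-biased Gaussian Mechanism (DGM-OLS)}

\paragraph{Dataset release algorithm.}
The parties publish $D^\dgm=D+R$.
The $n\times(d+1)$ matrix $R$ is independent of $D$ and has i.i.d.\ $\calN(0,\tau^2)$ entries.

\paragraph{Training algorithm.}
The learner returns
\[
\hat\bw_n^\dgm=\bw\Bigl(\tfrac1n(D^\dgm)^\top D^\dgm-\tau^2I\Bigr).
\]
The released rows are i.i.d.\ and $(1+\tau^2)$-dominated, which leads to the following bound.

\begin{theorem}
\label{thm:dgm}
For all $n\ge1$ and $\beta>0$,
\[
\bbP\bigl[\|\hat\bw_n^\dgm-\bw^*\|>\beta\bigr]
\le2\exp\left(-\frac{n\eta^2}{256\,d^2(1+\tau^2)^2}\right).
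\]
\end{theorem}

For bounded $\beta$ the exponent has order $n\beta^2/(d^2\dmax^2\sig^4)$, up to a factor depending on $\calP$.
This is the rate in Theorem~1 of \citet{wu2022}.

\subsection{Random Mixing prior to Gaussian Mechanism (RMGM-OLS)}

\paragraph{Dataset release algorithm.}
The parties share a $k\times n$ matrix $B$ of independent random signs and publish
\[
D^\rmgm=BD/\sqrt k+R.
\]
Now $R$ is $k\times(d+1)$ with i.i.d.\ $\calN(0,\tau^2)$ entries, and $B$, $D$, $R$ are independent.

\paragraph{Training algorithm.}
The learner runs ordinary least squares on the release, which returns
\[
\hat\bw_n^\rmgm=\bw\Bigl(\tfrac1n(D^\rmgm)^\top D^\rmgm\Bigr).
\]
Given $D$, the rows of $\sqrt{k/n}\,D^\rmgm$ are i.i.d.\ with second moment matrix $\frac1nD^\top D+\rho I$, where $\rho=k\tau^2/n$.
The learner thus has $k$ samples and a deterministic bias $\rho$.
These account for the two terms below.

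\begin{theorem}
\label{thm:rmgm}
For all $n,k\ge1$ and $\beta>0$,
\begin{equation}
\label{eq:main}
\bbP\bigl[\|\hat\bw_n^\rmgm-\bw^*\|>\beta\bigr]
<\exp\left(1-\min\left\{\frac{k\eta^2}{704\,d^2},\ \frac{n\eta}{8k\dmax\sig^2}\right\}\right).
\end{equation}
If the second entry of the minimum is at least $1$, then the probability is at most $2\exp\bigl(-k\eta^2/(704d^2)\bigr)$.
\end{theorem}

\begin{corollary}[Theorem 2 of \citealp{wu2022}]
\label{cor:orig}
Fix any $c>0$ and let $\kappa=\lambda/(c+L)$.
For $0<\beta\le c$, the probability in \eqref{eq:main} is less than
\[
\exp\left(1-\frac{\kappa^2}{704}\min\left\{\frac{k\beta^2}{d^2},\
\frac{n\beta}{kd\dmax\sig^2},\
\frac{n^{1/2}\beta}{d\,\dmax^{1/2}\sig}\right\}\right).
\]
If $k$ is within a factor $A\ge1$ of $k_0:=(nd)^{1/2}/(\dmax^{1/2}\sig)$, it is less than
\[
\exp\left(1-\frac{\kappa^2}{704A}\cdot
\frac{n^{1/2}\beta}{d^{3/2}\dmax^{1/2}\sig}\cdot\min\{1,\beta\}\right).
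\]
\end{corollary}

\paragraph{Comparison with the original statement.}
Nothing is lost in the dependence on $\calP$ or in the range of $\beta$.
The original proof works within the range $\beta\le\lambda b_\calP/2$, where $b_\calP=(2\|C\|\lambda^{-2}+5\lambda^{-1})/4$, and $\beta$ enters its exponents as $\beta/(2b_\calP)$.
Since $L\le1+\|C\|/\lambda\le2\lambda b_\calP$, we have $\eta\ge2\beta/(5b_\calP)$ on all of that range.

There are also two gains.
The original additive term $\tilde O(1)$, which contains logarithms of the parameters, has become $1$.
Moreover, the third entry of the minimum, which limits the original exponent to order $\sqrt n$, is unnecessary.
For fixed $\beta$, taking $k=\lfloor n\eta/(2\tau^2)\rfloor$ in Theorem~\ref{thm:rmgm} makes the failure probability exponentially small in $n$.

\paragraph{Comparison with the original proof.}
\citet{wu2022} make two estimates for the signal terms by the Johnson--Lindenstrauss lemma, two for the noise terms by Gaussian tail bounds, and two for the mixed terms by conditioning and truncation.
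Hoeffding's inequality then handles the sampling error.
Lemmas~\ref{lem:signs} and~\ref{lem:mgf} replace all of these steps, including the quoted inequalities.
We also work with the normal equations directly, so there is no need to compare two inverse matrices.

\section{Related Work}
\label{sec:related}

\paragraph{Differentially private dataset release by sketching.}
The observation that a noisy sketch acts as a ridge penalty appears in \citet{sheffet2017} and \citet{showkatbakhsh2018}.
The latter obtain utility for Gaussian sketches by invoking a sketching theorem of \citet{pilanci2015}.
\citet{lev2025,lev2026} give sharper privacy and excess risk guarantees for Gaussian sketches.
\citet{wei2023} treat a Gaussian sketch as an i.i.d.\ sample from which to estimate the Gram matrix, which is the view we take of the sign sketch.
\citet{das2025} analyze a noisy CountSketch through its subspace embedding property.
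These analyses concern a fixed dataset and other sketching matrices.
The only earlier proof of Corollary~\ref{cor:orig} that we know is the original one.

\paragraph{Concentration of sample second moments.}
Comparing signs with Gaussians monomial by monomial is the classical proof of Khintchine's inequality \citep{khintchine1923}.
\citet{achlioptas2003} uses such a comparison to prove the Johnson--Lindenstrauss lemma for sign matrices.
Lemma~\ref{lem:mgf} is the standard calculation behind entrywise bounds for sub-Gaussian sample covariances \citep{ravikumar2011,vershynin2018}.
\citet{loh2012} apply bounds of this kind to noise-corrected Gram matrices like the one in DGM-OLS.
The hyperbolic cosine of a norm, which replaces a union bound in Lemma~\ref{lem:reduction}, is a standard device for random vectors; see \citet{pinelis1994}.
The first half of that lemma is the usual perturbation bound for a linear system.

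\paragraph{Linear regression in vertical federated learning.}
\citet{auddy2026} study interaction and minimax rates for private regression on vertically partitioned data.
Our subject is the analysis of two given algorithms, and we make no claim that their rates are optimal.

\section{Conclusion}

Both utility theorems of \citet{wu2022} follow from one bound on sample second moments.
For RMGM-OLS, the simplification comes from conditioning on the data and keeping the signal and the noise of each released row together.

\paragraph{Future work.}
The factor $d^2$ arises when we pass from entries to the Frobenius norm, and a direct treatment of the operator norm may reduce it.
It would also be useful to have an equally short argument for sparse sketches, whose rows are not independent.

\begin{thebibliography}{99}

\bibitem[Achlioptas(2003)]{achlioptas2003}
D.~Achlioptas.
Database-friendly random projections: Johnson--Lindenstrauss with binary coins.
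\emph{Journal of Computer and System Sciences}, 66(4):671--687, 2003.

\bibitem[Auddy et~al.(2026)]{auddy2026}
A.~Auddy, T.~T. Cai, and A.~Chakraborty.
Interaction and minimax rates in differentially private vertical federated linear regression.
arXiv:2612.06230, 2026.

\bibitem[Das and Dasgupta(2025)]{das2025}
S.~Das and A.~Dasgupta.
Private sparse sketches for linear regression.
arXiv:2511.07365, 2025.

\bibitem[Dwork and Roth(2014)]{dwork2014}
C.~Dwork and A.~Roth.
The algorithmic foundations of differential privacy.
\emph{Foundations and Trends in Theoretical Computer Science}, 9(3--4):211--407, 2014.

\bibitem[Khintchine(1923)]{khintchine1923}
A.~Khintchine.
\"Uber dyadische Br\"uche.
\emph{Mathematische Zeitschrift}, 18:109--116, 1923.

\bibitem[Lev et~al.(2025)]{lev2025}
O.~Lev, V.~Srinivasan, M.~Shenfeld, K.~Ligett, A.~Sekhari, and A.~C. Wilson.
The Gaussian mixing mechanism: R\'enyi differential privacy via Gaussian sketches.
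arXiv:2505.24603, 2025.

\bibitem[Lev et~al.(2026)]{lev2026}
O.~Lev, M.~Shenfeld, V.~Srinivasan, K.~Ligett, and A.~C. Wilson.
Near-optimal private linear regression via iterative Hessian mixing.
arXiv:2601.07545, 2026.

\bibitem[Loh and Wainwright(2012)]{loh2012}
P.-L. Loh and M.~J. Wainwright.
High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity.
\emph{Annals of Statistics}, 40(3):1637--1664, 2012.

\bibitem[Pilanci and Wainwright(2015)]{pilanci2015}
M.~Pilanci and M.~J. Wainwright.
Randomized sketches of convex programs with sharp guarantees.
\emph{IEEE Transactions on Information Theory}, 61(9):5096--5115, 2015.

\bibitem[Pinelis(1994)]{pinelis1994}
I.~Pinelis.
Optimum bounds for the distributions of martingales in Banach spaces.
\emph{Annals of Probability}, 22(4):1679--1706, 1994.

\bibitem[Ravikumar et~al.(2011)]{ravikumar2011}
P.~Ravikumar, M.~J. Wainwright, G.~Raskutti, and B.~Yu.
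High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence.
\emph{Electronic Journal of Statistics}, 5:935--980, 2011.

\bibitem[Sheffet(2017)]{sheffet2017}
O.~Sheffet.
Differentially private ordinary least squares.
In \emph{International Conference on Machine Learning}, 2017.

\bibitem[Showkatbakhsh et~al.(2018)]{showkatbakhsh2018}
M.~Showkatbakhsh, C.~Karakus, and S.~Diggavi.
Privacy-utility trade-off of linear regression under random projections and additive noise.
In \emph{IEEE International Symposium on Information Theory}, 2018. arXiv:1902.04688.

\bibitem[Vershynin(2018)]{vershynin2018}
R.~Vershynin.
\emph{High-Dimensional Probability}.
Cambridge University Press, 2018.

\bibitem[Wei et~al.(2023)]{wei2023}
Y.~Wei, Y.~Lu, M.~Magdon-Ismail, and V.~Zikas.
The normal distributions indistinguishability spectrum and its application to privacy-preserving machine learning.
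arXiv:2309.01243, 2023.

\bibitem[Wu et~al.(2022)]{wu2022}
R.~Wu, X.~Yang, Y.~Yao, J.~Sun, T.~Liu, K.~Q. Weinberger, and C.~Wang.
Differentially private multi-party data release for linear regression.
In \emph{Uncertainty in Artificial Intelligence}, 2022. arXiv:2206.07998.

\end{thebibliography}

\appendix

\section{Proofs of Useful Lemmas}
\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:signs}]
Expand the $2p$-th power into monomials in $s_1,\dots,s_n,g$, and replace the signs by independent standard Gaussians.
A monomial with an odd exponent has mean zero before and after the replacement.
Every other monomial has a nonnegative coefficient, and its mean does not decrease, because $\bbE s_i^{2j}=1\le\bbE g^{2j}$.
After the replacement the sum is a centered Gaussian of variance at most $1+\rho$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mgf}]
Let $W=(\bz_1)_a(\bz_1)_b$.
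By Cauchy--Schwarz, $\bbE|W|^p\le(2p-1)!!\,v^p\le\frac12\,p!\,(2v)^p$.
Hence for $2v|s|\le\frac12$,
\[
\bbE e^{sW}\le1+s\,\bbE W+\frac12\sum_{p\ge2}(2v|s|)^p
\le1+s\,\bbE W+4v^2s^2
\le e^{s\,\bbE W+4v^2s^2}.
\]
Divide by $e^{s\,\bbE W}$, set $s=t/N$, and multiply over the $N$ independent vectors.
\end{proof}

\begin{lemma}[From entries to weights]
\label{lem:reduction}
Let $\beta>0$, let $\eta$ be as in \eqref{eq:eta}, and fix $0\le\rho\le\eta/2$ and $K>0$.
Let $G=\Sigma+\rho I+\Delta$, where $\Delta$ is a random symmetric matrix with
$\bbE e^{t\Delta_{ab}}\le e^{t^2/K}$ for all $a,b$ and all $|t|\le K$.
Then
\[
\bbP\bigl[\|\bw(G)-\bw^*\|>\beta\bigr]\le2\exp\left(-\frac{K\eta^2}{64\,d^2}\right).
\]
\end{lemma}

\begin{proof}
Suppose that $\|\Delta\|_F\le\eta/2$.
Then $\|G-\Sigma\|\le\eta$, so $H_G\succeq(\lambda-\eta)I\succ0$.
Since $H\bw^*=C$,
\[
H_G\bigl(\bw^*-\bw(G)\bigr)=[H_G-H,\ C_G-C]\begin{pmatrix}\bw^*\\-1\end{pmatrix},
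\]
and therefore $\|\bw(G)-\bw^*\|\le\eta L/(\lambda-\eta)=\beta$.

Failure thus requires the root mean square entry $r:=\|\Delta\|_F/(d+1)$ to exceed $u:=\eta/(4d)$, as $d+1\le2d$.
The function $x\mapsto\cosh(t\sqrt x)$ is convex on $[0,\infty)$, because its power series has nonnegative coefficients.
So for $|t|\le K$,
\[
\bbE\cosh(tr)\le\frac1{(d+1)^2}\sum_{a,b}\bbE\cosh(t\Delta_{ab})\le e^{t^2/K}.
\]
Markov's inequality with $t=Ku/2\le K$ gives
$\bbP[r>u]\le2e^{t^2/K-tu}=2e^{-Ku^2/4}$.
\end{proof}

\section{Proofs in Section~\ref{sec:method}}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:dgm}]
An entry of $D^\dgm$ has the form $x+\tau g$, with $|x|\le1$ and an independent $g\sim\calN(0,1)$.
By the symmetry of $g$, multiplying $x$ by an independent random sign leaves the even moments unchanged.
Lemma~\ref{lem:signs}, applied given $x$, then shows that the rows are $v$-dominated with $v=1+\tau^2$.
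They are i.i.d.\ with second moment matrix $\Sigma+\tau^2I$.
By Lemma~\ref{lem:mgf}, the matrix $G=\frac1n(D^\dgm)^\top D^\dgm-\tau^2I$ satisfies the hypothesis of Lemma~\ref{lem:reduction} with $\rho=0$ and $K=n/(4v^2)\le n/(4v)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rmgm}]
Let $\rho=k\tau^2/n$, so that the second entry of the minimum in \eqref{eq:main} is $\eta/(2\rho)$.
If $\rho>\eta/2$, the right side of \eqref{eq:main} exceeds $1$ and there is nothing to prove.
Assume $\rho\le\eta/2$.
Then $\rho\le\frac12$, and $k\le n/2$ because $\tau^2>1$.

Put $S=\frac1nD^\top D$ and $G=\frac1n(D^\rmgm)^\top D^\rmgm=\frac1k\sum_{l=1}^k\bz_l\bz_l^\top$, where $\bz_l^\top$ is row $l$ of $\sqrt{k/n}\,D^\rmgm$.
Explicitly,
\[
(\bz_l)_a=\sum_{i=1}^n\frac{D_{ia}}{\sqrt n}\,B_{li}+\sqrt\rho\,\frac{R_{la}}{\tau}.
\]
Given $D$, the $\bz_l$ are i.i.d.\ with second moment matrix $S+\rho I$, and they are $\frac32$-dominated by Lemma~\ref{lem:signs}.
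The rows of $D$ are i.i.d.\ and $1$-dominated, and $\bbE S=\Sigma$.
Apply Lemma~\ref{lem:mgf} first to the $\bz_l$ given $D$, and then to the rows of $D$.
For $|t|\le k/6$, which also ensures $|t|\le n/4$, we get
\begin{align*}
\bbE\,e^{t(G-\Sigma-\rho I)_{ab}}
&=\bbE\Bigl[e^{t(S-\Sigma)_{ab}}\;\bbE\bigl[e^{t(G-S-\rho I)_{ab}}\,\big|\,D\bigr]\Bigr]\\
&\le e^{4t^2/n}\,e^{9t^2/k}\le e^{11t^2/k}.
\end{align*}
Lemma~\ref{lem:reduction} with $K=k/11$ bounds the failure probability by $2\exp\bigl(-k\eta^2/(704d^2)\bigr)$.
This is the second claim, and it implies \eqref{eq:main} because $2<e$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:orig}]
For $\beta\le c$ we have $\eta\ge\kappa\beta$, and $\kappa\le1\le d$.
So the minimum in \eqref{eq:main} is at least
\[
\frac{\kappa^2}{704}\min\left\{\frac{k\beta^2}{d^2},\ \frac{n\beta}{kd\dmax\sig^2}\right\}
=\frac{\kappa^2}{704}\cdot\frac{k_0\beta}{d^2}\cdot
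\min\left\{\frac{k}{k_0}\,\beta,\ \frac{k_0}{k}\right\}.
\]
Adding a third entry can only lower the minimum on the left, which gives the first bound.
If $k_0/A\le k\le Ak_0$, the minimum on the right is at least $\min\{1,\beta\}/A$, which gives the second.
\end{proof}

\end{document}
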